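# Tuning composite spectral penalties: universality and the necessity of exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract** The weights of a composite convex penalty are usually chosen by searching a grid. We show that in the worst case this search cannot be avoided. Our main tool is a universality theorem for tensor completion with weighted nuclear norms: at any order $N\ge3$, the completed entries can be made to follow any prescribed ReLU network of the weights. Consequently, if one-way functions exist, there are third order instances on which the right weights predict every held-out sign and no polynomial-time method does noticeably better than guessing. If optimally secure generators exist, a grid with $G$ values per weight ratio forces time $G^{(1-\varepsilon)(N-1)}$, essentially the cost of exhaustive search. Under a standard cryptographic assumption, hardness persists for Gaussian denoising in $\mathbb R^d$ with quadratic penalties. There the best weights have risk at most $3$, while efficient estimators have risk $d^{1-\varepsilon}$. In contrast, for a fully observed tensor in Gaussian noise, $N$ singular value decompositions match every composite spectral penalty on every signal, up to a factor $O(N^2)$ and an additive constant.

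**Keywords** Spectral regularization · Tensor completion · Model selection · Composite penalties · Computational lower bounds

## 1 Introduction

A convex estimator with a composite penalty is easy to compute once the weight of each term has been fixed. For tensors, the standard penalty of this kind is a weighted sum of the nuclear norms of the unfoldings (Liu et al. 2009; Gandy et al. 2011). Signoretto et al. (2014) built a framework for transductive and inductive learning around it. Their experiments used either equal weights or a single nonzero weight. They closed by observing that one would prefer to select the best combination from the data, and that the obstacle is the cost of the search.

That cost is part of the cost of the method. If the performance of the best weights cannot be matched efficiently, then convexity of each individual program does not make the method tractable. In this paper we ask whether it can be matched, by any algorithm at all.

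### 1.1 Related literature

Multiple weights are often tuned by local descent on a validation loss (Bengio 2000; Kunisch and Pock 2013). The amount of data needed for tuning is studied by Balcan et al. (2022) and Le et al. (2026). On the computational side, linear bilevel programming is NP-hard (Hansen et al. 1992), and the Lasso path can have exponentially many pieces (Mairal and Yu 2012). Sharma (2026) shows that it is NP-complete to decide whether a support-restricted validation loss of the Lasso can reach zero. These lower bounds concern tracing a path or optimizing a given criterion. They leave open whether some other procedure can predict as well as the best weights.

For noiseless Gaussian measurements, Oymak et al. (2015) and Mu et al. (2014) show that a weighted sum of norms is essentially no better than its best term. Theorem 4 below is a counterpart for denoising that covers all signals and all spectral gauges.

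We borrow several devices:

- the evaluation of circuits by linear programs (Dobkin et al. 1979);
- Gram matrix gadgets, used for rank-constrained completion by Hardt et al. (2014);
- bit extraction (Bartlett et al. 1998), applied to tuning by Le et al. (2026);
- the use of cryptography against unrestricted learners (Kearns and Valiant 1994).

### 1.2 Contributions

Our first contribution is unconditional. The map from weights to completed entries is *universal*: any ReLU circuit can be written into the observed entries of a tensor, while the penalty stays the standard one (Theorem 1).

Our second contribution is the resulting lower bound for model selection (Theorem 2). It applies to arbitrary predictors, and under the strongest of the assumptions in Sect. 2.3 it matches exhaustive search in the exponent. Theorem 3 shows that tuning stays hard with an identity design, smooth penalties and very coarse weights. To our knowledge, these are the first lower bounds against arbitrary estimators for competing with the best weights of a convex penalty.

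Our third contribution identifies a case in which no search is needed, namely spectral penalties with complete data (Theorem 4).

### 1.3 Outline

Section 2 fixes notation and Sect. 3 states the problem. Section 4 presents the universality theorem, which Sect. 5 applies to tuning. Section 6 treats quadratic penalties and Sect. 7 complete data. Section 8 concludes. The longer proofs are in the appendices.

## 2 Notation and preliminaries

We write $\mathbb N_I=\{1,\dots,I\}$. The Euclidean or Frobenius norm is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $\sigma(A)$ lists the singular values of $A$ in non-increasing order.

### 2.1 Tensors and spectral penalties

For a tensor $\mathcal W$ of order $N$, the unfolding $\mathcal W_{\langle m\rangle}$ has rows indexed by the $m$-th index and columns indexed by the remaining ones. A *composite spectral penalty* is a function

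$$\Omega(\mathcal W)=\sum_{m\in\mathbb N_N}h_m\big(\sigma(\mathcal W_{\langle m\rangle})\big),\tag{1}$$

where each $h_m$ is finite, convex, and invariant under permutations and sign changes. Such an $h_m$ is non-decreasing in each nonnegative coordinate. The main example is

$$\Omega_\lambda(\mathcal W)=\sum_{m\in\mathbb N_N}\lambda_m\|\mathcal W_{\langle m\rangle}\|_*.$$

### 2.2 Basic facts about matrices

We use freely that $\|AB\|_*\le\|A\|\|B\|$, and that the nuclear norm of a block matrix is at least the sum of those of its diagonal blocks. We also need the following.

**(F1)** If $\begin{pmatrix}A&C\\C^\top&B\end{pmatrix}\succeq0$, then $C=A^{1/2}VB^{1/2}$ with $\|V\|_{\rm op}\le1$ (Bhatia 2007, Proposition 1.3.2). For $A,B\succeq0$ of equal size, $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$ (Bhatia 1997, Theorem X.1.1).

**(F2)** For matrices of equal size, $\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|\le\sqrt2\,\|A-B\|$ (Araki and Yamagami 1981).

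**(F3)** If $Z$ is a subgradient of $h_m\circ\sigma$ at $A$, then $Z$ and $A$ have SVDs with the same singular vectors, with both lists of singular values non-increasing (Lewis 1995).

**(F4)** A standard Gaussian $p\times q$ matrix has operator norm above $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001).

### 2.3 Pseudorandom generators

A *generator* is a polynomial-time map $\mathrm{gen}:\{0,1\}^k\to\{-1,1\}^{P}$, with $P=P(k)$ a polynomial, together with an efficiently samplable distribution of keys $s$. It is *$t$-secure* if every randomized algorithm running in time $t(k)$ accepts $\mathrm{gen}(s)$ and a uniform string with probabilities that differ by at most $0.01$, for all large $k$.

If one-way functions exist, then for every $P$ some generator is $t$-secure for all polynomials $t$ (Håstad et al. 1999). We call a generator *optimally secure* if it is $2^{(1-\varepsilon)k}$-secure for every $\varepsilon>0$. This stronger assumption says that no attack is much faster than trying all keys, which is the usual design goal of a stream cipher.

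## 3 General problem setting

### 3.1 Main optimization problem

An *instance* consists of a set $\mathscr S$ of observed positions, their values $y$, and a list of missing positions called *targets*. With $S_{\mathscr S}$ the sampling operator, the hard and soft completion problems are

$$\min\{\Omega_\lambda(\mathcal W):S_{\mathscr S}\mathcal W=y\},\tag{2}$$

$$\min\ \tfrac12\|S_{\mathscr S}\mathcal W-y\|^2+\mu\,\Omega_\lambda(\mathcal W).\tag{3}$$

A tensor feasible for (2) is a *completion*. We normalize $\lambda_N=1$ and describe the weights by their ratios

$$r(\lambda)=(\lambda_N/\lambda_m)_{m<N}.$$

An instance is encoded by listing its missing positions and its nonzero observed entries. For fixed $N$, the dense encoding of our instances is only polynomially longer. For given weights, the ellipsoid method solves (2) to accuracy $\gamma$ in time polynomial in the encoding length and $\log(1/\gamma)$.

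### 3.2 The tuning problem

A *tuner* receives an instance and the true values of some targets. It must predict the other targets about as well as (2) does with the best weights. We place no restriction on its method, and it need not output weights or solve (2).

## 4 Universality of the solution map

### 4.1 Circuits and the main statement

**Definition 1** (Circuit) A circuit with input $a\in\mathbb R^{N-1}$ has gates and outputs

$$z_j=\max\{0,\ell_j(a,z_1,\dots,z_{j-1})\}\quad(j\in\mathbb N_J),\qquad F_p=o_p(a,z)\quad(p\in\mathbb N_P).$$

Each $\ell_j$ and $o_p$ is affine, with rational coefficients whose absolute values, constant term included, sum to at most $3$. The *depth* $h$ is the largest number of gates in a chain of dependencies. We write $z(a)$ and $F(a)$ for the values on input $a$.

Every rational ReLU network can be put in this form with polynomial overhead, by splitting sums and doubling repeatedly. Boolean circuits are included, since AND is $\max\{0,u+v-1\}$ and NOT is $\max\{0,1-u\}$.

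**Theorem 1** (Universality) *Let $N\ge3$, let $\rho\ge1$ and $\varepsilon\in(0,1)$ be rational, and let $F$ be a circuit. Put $\Lambda=\rho(N+J+P)6^{h+1}$. In polynomial time one can compute $\gamma>0$ and an instance of order $N$ with $P$ targets such that, whenever $r(\lambda)\in[1/\rho,\rho]^{N-1}$:*

1. *some completion $\mathcal W_\lambda$ has targets exactly $F(r(\lambda))$;*
2. *if $\|S_{\mathscr S}\mathcal W-y\|\le\gamma$ and $\Omega_\lambda(\mathcal W)\le\Omega_\lambda(\mathcal W_\lambda)+\gamma$, then for every $p$ the $p$-th target of $\mathcal W$ is within $\varepsilon$ of $F_p(r(\lambda))$.*

*Each mode has dimension $O(N(N+J+P))$. The observed entries and $1/\gamma$ are at most $(\Lambda/\varepsilon)^{O(1)}$ in absolute value.*

*Proof* The instance is built in Sects. 4.2–4.4 and analyzed in Appendix A. □

*Remark 1* Item 2 applies to every solution of (2). It also applies to every solution of (3) when $0<\mu\le\gamma^2/(2\Omega_\lambda(\mathcal W_\lambda))$, as one sees by comparing its objective value with that of $\mathcal W_\lambda$.

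In the construction, the last nuclear norm enforces a linear program that evaluates the circuit. Each of the other norms pulls on one input, with a force proportional to its weight.

### 4.2 From the circuit to a linear program

Let $\omega_{ji}$ be the absolute value of the coefficient of $z_i$ in $\ell_j$. Define costs backwards by

$$w_i=1+2\sum_{j>i}\omega_{ji}w_j.$$

Then $\sum_iw_i$ is the sum, over all chains of gates, of the product of the factors $2\omega_{ji}$ along the chain. The chains with $l$ links that end at a given gate contribute at most $6^l$. Hence $\sum_iw_i\le\Lambda$.

**Lemma 1** *Let $\beta\ge0$. If $z_j\ge0$ and $z_j\ge\ell_j(a,z)-\beta$ for all $j$, then*

$$w^\top(z-z(a))\ge\|z-z(a)\|_1-2\Lambda\beta.$$

*Proof* Put $\delta=z-z(a)$. The negative part of $\delta_j$ is at most $\beta+\sum_i\omega_{ji}|\delta_i|$. Therefore

$$w^\top\delta\ge\sum_iw_i|\delta_i|-2\sum_jw_j\Big(\beta+\sum_i\omega_{ji}|\delta_i|\Big)\ge\|\delta\|_1-2\Lambda\beta.\qquad\square$$

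Introduce slack variables $z'\in\mathbb R^J$, put $n=N+2J$, and use the coordinates

$$x=\big(a/\rho,\ z/\Lambda-1_J,\ z'/\Lambda-1_J,\ x_n\big)\in\mathbb R^n.$$

On the cube $[-1,1]^n$ we have $z,z'\ge0$. Write the equations $x_n=1$ and $z_j-z_j'=\ell_j(a,z)$ as $Ax=\alpha$. For $a\in[-\rho,\rho]^{N-1}$ all the values $|\ell_j(a,z(a))|$ are at most $\Lambda$. So evaluating the circuit gives a solution of $Ax=\alpha$ in the cube.

Let $C$ be the matrix with $(Cx)_p=o_p(a,z)$ whenever $x_n=1$. For a small rational $\nu\in(0,1)$, let $u$ be the vector with

$$\tfrac{24}{25}\,u^\top x=\nu\,w^\top z-\sum_{m<N}a_m+\text{const}.\tag{4}$$

### 4.3 From the linear program to a partial matrix

Set

$$L_1=\begin{pmatrix}I_n\\A\\u^\top\\C\end{pmatrix},\qquad L_2=\begin{pmatrix}I_n\\1_n^\top\end{pmatrix},\qquad B(x)=\begin{pmatrix}L_1L_1^\top&L_1\operatorname{diag}(x)L_2^\top\\L_2\operatorname{diag}(x)L_1^\top&L_2L_2^\top\end{pmatrix}.$$

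For $x$ in the cube, $B(x)\succeq0$. The upper right block of $B(x)$ is $[L_1\operatorname{diag}(x),\,L_1x]$.

We define a partial matrix $B$ of the same size by prescribing:

- both diagonal blocks, as in $B(x)$;
- zeros off the diagonal of the leading $n\times n$ part of the upper right block;
- the values $\alpha$ in the last column, in the rows belonging to $A$.

All other entries are missing. The targets are the entries of the last column in the rows belonging to $C$. Thus $B(x)$ completes $B$ exactly when $Ax=\alpha$, and its targets are $Cx$.

The linear cost (4) is produced by a border. Let $g$ be the unit vector with entry $3/5$ at the index of the row $u^\top$ and entry $-4/5$ at the last index. Choose a small angle $\theta>0$ with rational sine and cosine, and put $\eta=1-\cos\theta$ and $K=\eta^{-2}$. Define

$$\tilde B=\begin{pmatrix}B&0\\K\sin\theta\;g^\top&K\cos\theta\end{pmatrix},$$

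with all the new entries prescribed. Let $n_1$ be the size of $\tilde B$. The values of $\nu$ and $\eta$ are fixed in Appendix A.

### 4.4 From the partial matrix to a tensor

Place $\tilde B_{ic}$ at position $(c,\dots,c,i)$ of a tensor of order $N$. For $m<N$, let $c_m$ be the column of $B(x)$ whose upper part is $x_mL_1e_m$, and put

$$K_{mc}=\begin{cases}\|L_1e_m\|^2/(\rho^2\eta)&\text{if }c=c_m,\\K&\text{otherwise.}\end{cases}$$

For each pair $(m,c)$ take a new index $f>n_1$. Prescribe the value $K_{mc}$ at the position whose $m$-th index is $c$ and whose other indices all equal $f$. All remaining entries are observed zeros.

Up to permutations and zero columns, the last unfolding is the direct sum of $\tilde B$ and the scalars $K_{mc}$. In any other unfolding, no two of the entries just placed share a column, because $N\ge3$. Its rows are therefore orthogonal. Writing $\tilde B_c$ for the $c$-th column, every completion satisfies

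$$\|\mathcal W_{\langle N\rangle}\|_*=\|\tilde B\|_*+\text{const},\qquad\|\mathcal W_{\langle m\rangle}\|_*=\sum_c\sqrt{K_{mc}^2+\|\tilde B_c\|^2}+\text{const}\quad(m<N).\tag{5}$$

*Remark 2* All targets lie in one column of the last unfolding. One may remove this column from the tensor and treat it as a real label vector that enters only the last nuclear norm, as in the transductive penalty of Signoretto et al. (2014). This deletes only terms that Appendix A counts as error, so Theorem 1 also holds for that penalty.

## 5 Tuning with missing entries

Let $G=2^b$ and $k=b(N-1)$. Divide the box $[1,2]^{N-1}$ of ratios into $G^{N-1}=2^k$ equal cells, and name each cell by the string $s\in\{0,1\}^k$ of binary digits of its position. The *core* of a cell is the product of the middle halves of its sides. One of $N$ and $b$ is held fixed while the other grows.

**Theorem 2** (Exhaustive search is necessary) *Let $N\ge3$ and let $\mathrm{gen}$ be a $t$-secure generator. In time $\mathrm{poly}(k)$ one can build an instance of order $N$ with $P$ targets which has the following properties when the true target values are $\mathrm{gen}(s)$.*

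1. *If $r(\lambda)$ lies in the core of cell $s$, every solution of (2) has all targets within $0.1$ of the truth. This remains so if any true target values are added to the observations.*
2. *Given $q$ independent uniformly chosen targets, exhaustive search over the cells predicts the signs of all but a fraction $(k+\log(1/\delta))/q$ of the targets, with probability at least $1-\delta$.*
3. *Let $s$ be a random key, and reveal all targets except a uniformly chosen one. A tuner running in time $t(k)-\mathrm{poly}(k)$ guesses the remaining sign with probability at most $0.51$, for all large $k$.*

*Proof* We first read off the cell. For one coordinate $r$ of a point in a core, put $v_0=r-1$ and

$$\beta_i=\min\big\{1,\ 4G\max\{0,v_{i-1}-\tfrac12\}\big\},\qquad v_i=2v_{i-1}-\beta_i\qquad(i\in\mathbb N_b).$$

By induction, $v_{i-1}$ is the fractional part of $2^{i-1}v_0$ and is at distance at least $1/(4G)$ from $1/2$. So $\beta_i$ is the $i$-th binary digit of $v_0$. This recursion takes $O(b^2)$ gates. Feed the $k$ digits into a Boolean circuit for $\mathrm{gen}$, and apply Theorem 1 with $\rho=2$ and $\varepsilon=0.1$. The resulting instance does not depend on $s$.

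Item 1 follows from Theorem 1, because $\mathcal W_\lambda$ stays feasible when true targets are added.

For item 2, solve (2) at the center of every cell without using the revealed targets, and keep a solution whose signs agree with them. The true cell qualifies. A cell that errs on a fraction above $e_0$ of the targets qualifies with probability at most $\exp(-e_0q)$. A union bound over the $2^k$ cells gives the claim.

For item 3, consider the following test of a string in $\{-1,1\}^P$. Hide a random coordinate, give the rest to the tuner as target values, and accept if its guess is right. A uniform string is accepted with probability $1/2$. Hence $\mathrm{gen}(s)$ is accepted with probability at most $0.51$. □

One-way functions therefore exclude polynomial-time tuning already at $N=3$. An optimally secure generator excludes time $G^{(1-\varepsilon)(N-1)}$ for every $\varepsilon>0$, while exhaustive search takes $G^{N-1}\mathrm{poly}(k)$. If the task is to optimize the validation error itself, worst-case assumptions suffice.

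**Corollary 1** *It is NP-hard, even for $N=3$, to decide whether some cell center predicts the sign of one given held-out entry correctly. Under the strong exponential time hypothesis, this cannot be decided in time $G^{(1-\varepsilon)(N-1)}$ times a polynomial in the input length, for any $\varepsilon>0$.*

*Proof* Replace $\mathrm{gen}$ by a circuit that outputs $1$ if $s$ satisfies a given CNF formula and $-1$ otherwise. Let the held-out value be $1$. The hypothesis (Impagliazzo and Paturi 2001) excludes deciding satisfiability in time $2^{(1-\varepsilon)k}$ times a polynomial. □

*Remark 3* For fixed $N$ the cells are exponentially narrow in $k$, and the entries have polynomially many bits. High precision is not essential. With $G=2$ and a generator of logarithmic depth, $\Lambda$ is polynomial in $N$, and hence so are the entries and $1/\gamma$.

## 6 Tuning quadratic penalties

We now remove the missing entries and the nonsmoothness. We observe $y=x+e$ with $e\sim\mathcal N(0,I_d)$, and we are given positive semidefinite matrices $Q_1,\dots,Q_M$. The estimator is

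$$\hat x_\lambda=\arg\min_v\ \|y-v\|^2+\sum_m\lambda_m v^\top Q_mv=\Big(I+\sum_m\lambda_mQ_m\Big)^{-1}y.$$

The *risk* of an estimator $\hat x$ is $\mathbb E\|\hat x-x\|^2$.

A *branching program* is an acyclic graph with a root and two sinks labeled $\pm1$. Each other node $v$ reads a key bit $s_{i(v)}$ and moves to its child $v_0$ or $v_1$ accordingly. We make the following assumption.

**(B)** There is a constant $c$ such that, for every polynomial $P$, some $t$-secure generator with $P$ outputs has each output computed by an efficiently constructible branching program with at most $k^c$ nodes.

For all polynomials $t$, (B) follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Indeed either one gives pseudorandom functions of logarithmic depth (Naor and Reingold 2004), and these have branching programs of polynomial size (Barrington 1989).

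**Theorem 3** (Hardness for Tikhonov regularization) *Assume (B) and fix $\varepsilon>0$. In time $\mathrm{poly}(k)$ one can build $M=2k\le d^\varepsilon$ positive semidefinite $d\times d$ matrices with polynomially bounded integer entries. There are signals $x^{(s)}$, $s\in\{0,1\}^k$, such that for large $k$:*

1. *for each $s$, the weights split into two halves so that $\hat x_\lambda$ has risk at most $3$ at $x^{(s)}$ whenever the weights in one half are at least $25d^4$ and those in the other are at most $1/(25d^4)$;*
2. *exhaustive search has risk $O(M)$ at every $x^{(s)}$;*
3. *every estimator running in time $t(M/2)-\mathrm{poly}(M)$ has risk at least $d^{1-\varepsilon}$ at some $x^{(s)}$.*

*Proof* See Appendix B. □

The estimator $\hat x=y$ has risk $d$, so this gap is nearly as large as possible. If (B) holds with $t(k)=2^{\Omega(k)}$, tuning takes time exponential in the number of weights.

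## 7 Tuning with complete data

For spectral penalties the denoising problem behaves differently. Let $\mathcal Y=\mathcal X+\mathcal E$, where $\mathcal E$ has $d$ independent standard Gaussian entries and every mode has dimension at least $2$. Let $p_m\le q_m$ be the side lengths of the $m$-th unfolding. Then $p_mq_m=d$ and $q_m\ge\sqrt d\ge2^{N/2}$.

Algorithm 1 applies rank selection in the manner of Bunea et al. (2011) to all modes at once. We have not optimized its constant.

**Algorithm 1** BestUnfolding($\mathcal Y$)

1. Compute the SVD of each $\mathcal Y_{\langle m\rangle}$.
2. Choose $m$ minimizing $\sum_i\min\{\sigma_i^2(\mathcal Y_{\langle m\rangle}),\,528\,q_m\}$.
3. In that unfolding, discard the singular values with $\sigma_i^2\le528\,q_m$. Refold and return the result $\hat{\mathcal X}$.

**Theorem 4** (No search is needed) *There is an absolute constant $C_0$ such that, for every tensor $\mathcal X$,*

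$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\le C_0N^2\;\mathbb E\inf_\Omega\|\operatorname{prox}_\Omega(\mathcal Y)-\mathcal X\|^2+C_0.$$

*Here the infimum is over all penalties of the form (1), and $\operatorname{prox}_\Omega(\mathcal Y)$ minimizes $\frac12\|\mathcal Y-\mathcal W\|^2+\Omega(\mathcal W)$.*

*Proof* See Appendix C. □

*Remark 4* The competitor may choose both its weights and its gauges after seeing the signal and the noise. The proof compares both sides with

$$R_m=\sum_i\min\{\sigma_i^2(\mathcal X_{\langle m\rangle}),\,q_m\},\qquad R=\min_mR_m,$$

a spectral analogue of the ideal risk of Donoho and Johnstone (1994).

## 8 Concluding remarks

The cost of weight selection noted by Signoretto et al. (2014) is inherent in the worst case. With missing entries, every bit of the weights can act as a bit of a secret key. With complete data and Gaussian noise, the search can improve on $N$ matrix decompositions by at most a factor $O(N^2)$, up to an additive constant.

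Theorems 1 and 4 are unconditional, while the lower bounds in Theorems 2 and 3 rest on the stated assumptions. Some assumption is unavoidable, since the search in Theorem 2 would take polynomial time if P equaled NP. Our hard instances use a designed pattern of missing entries. We do not know the complexity of tuning under uniformly random sampling, nor whether the factor $N^2$ is sharp.

## Appendix A: Proof of Theorem 1

Throughout this appendix, $O(\cdot)$ hides a fixed power of $\Lambda$, independent of $\nu$, $\eta$ and $\lambda$. In this notation $L_1$ and $L_2$ have size and norm $O(1)$. All completions of $B$ have the same trace $\tau=O(1)$.

**Lemma 2** *If a completion $B$ satisfies $\|B\|_*\le\tau+O(\eta)$, then $\|B-B(x)\|=O(\eta^{1/4})$ for some $x\in[-1,1]^n$.*

*Proof* Write $B=UB'$ with $U$ orthogonal and $B'\succeq0$. Then

$$\|B-B'\|^2\le\|B'\|_{\rm op}\,\|(U-I)B'^{1/2}\|^2=2\|B\|_{\rm op}(\|B\|_*-\tau)=O(\eta).$$

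So the diagonal blocks of $B'$ are within $O(\eta^{1/2})$ of $L_1L_1^\top$ and $L_2L_2^\top$. By (F1), its upper right block is within $O(\eta^{1/4})$ of

$$(L_1L_1^\top)^{1/2}V(L_2L_2^\top)^{1/2}=L_1V'L_2^\top,$$

where $V$ and $V'=(L_1^\top L_1)^{-1/2}L_1^\top VL_2(L_2^\top L_2)^{-1/2}$ have operator norm at most $1$. The leading $n\times n$ part of $L_1V'L_2^\top$ is $V'$. The prescribed zeros therefore force the off-diagonal entries of $V'$ to be $O(\eta^{1/4})$. Take $x$ to be the diagonal of $V'$. The lower left block is controlled by the symmetry of $B'$. □

*The objective.* Put $H=I-\eta gg^\top$. Multiplying by an orthogonal matrix gives

$$\tilde B\begin{pmatrix}H&\sin\theta\,g\\-\sin\theta\,g^\top&\cos\theta\end{pmatrix}=\begin{pmatrix}BH&\sin\theta\,Bg\\0&K\end{pmatrix}.$$

Keeping only the diagonal blocks gives a lower bound, and splitting off the last column gives an upper bound:

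$$\|BH\|_*\le\|\tilde B\|_*-K\le\|BH\|_*+\|B\|^2/(2K).\tag{6}$$

For every completion,

$$\|BH\|_*\ge\operatorname{tr}(BH)=\tau-\eta\,g^\top Bg.$$

If $B\succeq0$, then also

$$\|BH\|_*\le\tfrac12\big(\|B^{1/2}\|^2+\|B^{1/2}H\|^2\big)=\tau-(\eta-\eta^2/2)\,g^\top Bg.$$

Write $r=r(\lambda)$. By (5), $\Omega_\lambda$ differs by a constant from

$$\Phi(B)=\|\tilde B\|_*-K-\tau+\sum_{m<N}\frac1{r_m}\sum_c\Delta_{mc},$$

where $\Delta_{mc}\ge0$ is the square root in (5) minus its value at $B=0$.

Suppose that $\|B\|=O(1)$. Then $\Delta_{mc}=O(\eta^2)$ for $c\ne c_m$. Column $c_m$ has a zero border entry and $1/K_{mc_m}=O(\eta)$, so

$$\Delta_{mc_m}=\|B_{c_m}\|^2/(2K_{mc_m})+O(\eta^3).$$

Define

$$\psi(B)=-g^\top Bg+\sum_{m<N}\frac{\rho^2\|B_{c_m}\|^2}{2r_m\|L_1e_m\|^2}.$$

For completions of norm $O(1)$ we have shown that

$$\Phi(B)\ge\eta\psi(B)-O(\eta^2),\qquad\text{and}\qquad\Phi(B)\le\eta\psi(B)+O(\eta^2)\ \text{ if }B\succeq0.\tag{7}$$

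By (4) and the choice of $g$ and $c_m$, the function $\psi(B(x))$ differs by a constant from

$$\varphi(a,z)=\sum_{m<N}\frac{(a_m-r_m)^2}{2r_m}+\nu\,w^\top z.$$

*Near-optimal completions.* Let $x^*$ be the point of the cube obtained by evaluating the circuit at $a=r$. Let $\mathcal W_\lambda$ be the completion given by $B(x^*)$. This proves item 1.

Consider any completion with $\Phi(B)\le\Phi(B(x^*))+\eta^2$. The right-hand side is $O(\eta)$ by (7). Since the $\Delta_{mc}$ are nonnegative, (6) gives

$$(1-\eta)\|B\|_*\le\|BH\|_*\le\tau+O(\eta).$$

For $\eta\le1/2$, Lemma 2 now provides $x$ in the cube with $\|B-B(x)\|=O(\eta^{1/4})$. In particular $\|Ax-\alpha\|=O(\eta^{1/4})$ and $\psi(B)=\psi(B(x))+O(\eta^{1/4})$.

Let $a,z$ be the variables encoded by $x$. Applying (7) to $B$ and to $B(x^*)$, and using $z'\ge0$, we get

$$\varphi(a,z)\le\varphi(r,z(r))+O(\eta^{1/4}),\qquad z_j\ge0,\qquad z_j\ge\ell_j(a,z)-O(\eta^{1/4}).$$

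Choose $\eta$ of order $\nu^8/\Lambda^{C_1}$, with the constant $C_1$ so large that all these error terms are at most $\nu^2$.

*The targets.* Each $z_j(\cdot)$ is $3^h$-Lipschitz, so $|w^\top(z(a)-z(r))|\le\Lambda^2\|a-r\|$. Lemma 1 gives

$$\frac{\|a-r\|^2}{2\rho}+\nu\|z-z(a)\|_1\le\nu^2+2\Lambda\nu^3+\Lambda^2\nu\|a-r\|.$$

It follows first that $\|a-r\|=O(\nu)$, and then that $\|z-z(a)\|_1=O(\nu)$. Since $x_n=1+O(\nu^2)$, the targets of $B$ equal

$$Cx+O(\nu^2)=F(r)+O(\nu).$$

Take $\nu=\varepsilon/\Lambda^{C_2}$ with a large constant $C_2$.

Finally, let $\mathcal W$ be as in item 2. Resetting its observed entries to $y$ leaves the targets unchanged and alters $\Omega_\lambda$ by $O(\gamma)$. The preceding argument therefore applies with $\gamma=\eta^2/\Lambda^{C_3}$ for a large constant $C_3$. All the numbers used are rational, have polynomial length, and obey the stated bounds. □

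## Appendix B: Proof of Theorem 3

Take the $P$ branching programs and merge their sinks of equal label. Let $d$ be the total number of nodes, so that $P\le d\le Pk^c$. Choose $P$ to be a power of $k$ so large that $2k\le d^\varepsilon$ and $P/100\ge d^{1-\varepsilon}$ for large $k$.

For $x\in\mathbb R^d$, put $\xi_v=x_v$ at the roots and $\xi_v=d\,x_v$ at all other nodes. For $i\in\mathbb N_k$ and $j\in\{0,1\}$ define $Q_{ij}$ by

$$x^\top Q_{ij}x=\sum_{v:\,i(v)=i}(\xi_v-\xi_{v_j})^2.$$

Define $x^{(s)}$ by letting $\xi_v$ be the label of the sink reached from $v$ under the key $s$. Its root coordinates are $\mathrm{gen}(s)$, and its other coordinates are $\pm1/d$.

*Item 1.* The edges followed under $s$ form two trees. The kernel $V_s$ of $Q^+=\sum_iQ_{i,s_i}$ consists of the vectors for which $\xi$ is constant on each tree. It has dimension $2$ and contains $x^{(s)}$. Let $\Pi_s$ be the projection onto $V_s$.

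Apply the Cauchy–Schwarz inequality along the path from each node to its sink. This gives $\operatorname{dist}(x,V_s)^2\le d^2\,x^\top Q^+x$, so the nonzero eigenvalues of $Q^+$ are at least $d^{-2}$. The sum of the other $k$ matrices has operator norm at most $4d^3$.

Give the matrices $Q_{i,s_i}$ weights at least $25d^4$, and the others weights at most $1/(25d^4)$. The resolvent identity yields

$$\Big\|\Big(I+\sum\lambda_{ij}Q_{ij}\Big)^{-1}-\Pi_s\Big\|_{\rm op}\le\frac{4d^3+d^2}{25d^4}\le\frac1{5d}.$$

Since $\mathbb E\|\Pi_se\|^2=2$ and $\mathbb E\|y\|^2\le2d$, the risk is at most $(\sqrt2+\sqrt2/5)^2<3$.

*Item 2.* Among the limiting estimators $\Pi_{s'}y$, choose one with the smallest residual. Comparing this residual with $\|y-x^{(s)}\|$ gives

$$\|\hat x-x^{(s)}\|^2\le2\langle e,\hat x-x^{(s)}\rangle.$$

The error lies in one of the $2^k$ spaces $V_s+V_{s'}$, each of dimension at most $4$. So the risk is at most four times the expected maximum of $2^k$ chi-squared variables with at most four degrees of freedom. This is $O(k)$.

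*Item 3.* Suppose that an estimator has risk at most $P/100$ at every $x^{(s)}$. We test a string $\zeta\in\{-1,1\}^P$ as follows. Put $\zeta$ on the roots and zero elsewhere, add standard Gaussian noise to the precision the estimator reads, and run the estimator. Accept if its sign at a uniformly chosen root disagrees with $\zeta$.

If $\zeta=\mathrm{gen}(s)$, the simulated mean is within $d^{-1/2}$ of $x^{(s)}$. The simulated and true data are then within $d^{-1/2}$ in total variation. A sign error costs at least $1$ in squared error, so the test accepts with probability at most $0.01+d^{-1/2}$.

If $\zeta$ is uniform, the best guess of a coordinate is the sign of its noisy observation. The test then accepts with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. This contradicts $t$-security. □

## Appendix C: Proof of Theorem 4

Here $O(\cdot)$ hides absolute constants. Note that $R\le d$. The theorem follows from the next two lemmas, since for bounded $d$ Lemma 3 alone suffices.

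**Lemma 3** $\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\le1056\,R+O(1)$.

*Proof* Algorithm 1 minimizes $\|\mathcal Y-\mathcal W\|^2+528\,jq_m$ over all $m$, $j$ and $\mathcal W$ with $\operatorname{rank}\mathcal W_{\langle m\rangle}\le j$. Let $\mathcal X_{mj}$ be the rank-$j$ truncation of $\mathcal X$ in mode $m$. Let $g_{mj}$ be the positive part of the component of $\mathcal E$ along $\mathcal X_{mj}-\mathcal X$, taken as zero if this difference vanishes.

Put $\mathcal D=\hat{\mathcal X}-\mathcal X$, and let $(m,j)$ be the selected pair. By the Eckart–Young theorem, $\|\mathcal X_{mj}-\mathcal X\|\le\|\mathcal D\|$. So $\hat{\mathcal X}-\mathcal X_{mj}$ has norm at most $2\|\mathcal D\|$, and its $m$-th unfolding has rank at most $2j$. Hence

$$2\langle\mathcal E,\mathcal D\rangle\le2\big(2\sqrt{2j}\,\|\mathcal E_{\langle m\rangle}\|_{\rm op}+g_{mj}\big)\|\mathcal D\|\le\tfrac12\|\mathcal D\|^2+32j\|\mathcal E_{\langle m\rangle}\|_{\rm op}^2+4g_{mj}^2.$$

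Compare the criterion at $\hat{\mathcal X}$ with its value at the best deterministic truncation, whose squared error plus penalty is at most $528R$. Taking expectations gives

$$\tfrac12\mathbb E\|\mathcal D\|^2\le528R+\mathbb E\max_{m,j}\Big[32j\big(\|\mathcal E_{\langle m\rangle}\|_{\rm op}^2-16q_m\big)_++4\big(g_{mj}^2-4jq_m\big)_+\Big].$$

By (F4), $\mathbb E(\|\mathcal E_{\langle m\rangle}\|_{\rm op}^2-16q_m)_+\le4e^{-2q_m}$. Also $\mathbb E(g_{mj}^2-4jq_m)_+\le2e^{-2jq_m}$, and $g_{m0}$ does not depend on $m$. Since $j\le q_m$, the last expectation is $O(1+\sum_mq_me^{-2q_m})$. This is $O(1)$ because $q_m\ge2^{N/2}$. □

**Lemma 4** *If $d$ exceeds an absolute constant, then with probability at least $1/2$ every penalty of the form (1) satisfies*

$$\|\operatorname{prox}_\Omega(\mathcal Y)-\mathcal X\|^2\ge R/(1008N)^2.$$

*Proof* Let $C_m(\mathcal W)$ be the projection of $\mathcal W_{\langle m\rangle}/\sqrt{q_m}$ onto the unit ball of the operator norm. It is obtained by clipping the singular values at $1$. Put

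$$T_m(\mathcal W)=\big(C_m(\mathcal W)C_m(\mathcal W)^\top\big)^{1/2}C_m(\mathcal W),$$

which we identify with its refolding. Then $\|T_m\|_*=\|C_m\|^2$, $\|T_m\|\le\|C_m\|$ and $\|C_m(\mathcal X)\|^2=R_m/q_m$.

For large $d$ we have $\sqrt{q_m}\ge d^{1/4}\ge192N^2$, since $N\le\log_2d$. Moreover, with probability at least $1/2$,

$$\|\mathcal E\|^2\ge d/2,\qquad\|\mathcal E_{\langle m\rangle}\|_{\rm op}\le3\sqrt{q_m},\qquad\langle\mathcal E,T_m(\mathcal X)\rangle\le2N\|T_m(\mathcal X)\|\quad\text{for all }m.$$

This event does not depend on $\Omega$, and we work on it.

Let $\mathcal W=\operatorname{prox}_\Omega(\mathcal Y)$ and $\mathcal D=\mathcal W-\mathcal X$. By optimality,

$$\mathcal E-\mathcal D=\sum_m\mathcal Z_m,$$

where $\mathcal Z_m$ is a subgradient of the $m$-th term of $\Omega$ at $\mathcal W$. If $\|\mathcal D\|\ge\|\mathcal E\|/2$, then $\|\mathcal D\|^2\ge d/8\ge R/8$ and we are done. Otherwise $\sum_m\langle\mathcal E,\mathcal Z_m\rangle\ge d/4$. Hence some mode $m$ satisfies

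$$\|(\mathcal Z_m)_{\langle m\rangle}\|_*\ge\frac{p_m\sqrt{q_m}}{12N}.\tag{8}$$

Fix this $m$. Write $q=q_m$, $T=T_m(\mathcal X)$, $\hat T=T_m(\mathcal W)$, $\kappa=\|C_m(\mathcal X)\|$ and $\delta=\|\mathcal D\|/\sqrt q$. It suffices to show that $\delta\ge\kappa/(1008N)$, so we may assume $\delta<\kappa/2$.

Projections are nonexpansive, so $\|C_m(\mathcal W)-C_m(\mathcal X)\|\le\delta$. Thus $\kappa/2\le\|C_m(\mathcal W)\|\le3\kappa/2$, and (F2) gives

$$\|\hat T-T\|_*\le\sqrt2\,\delta\kappa+\tfrac32\,\delta\kappa\le3\delta\kappa.$$

By (F3), $(\mathcal Z_m)_{\langle m\rangle}$ and $\hat T$ have common singular vectors and similarly ordered singular values. Chebyshev's sum inequality and (8) therefore give

$$\langle\mathcal Z_m,\hat T\rangle\ge\frac{\|(\mathcal Z_m)_{\langle m\rangle}\|_*\,\|\hat T\|_*}{p_m}\ge\frac{\sqrt q\,\kappa^2}{48N}.$$

The other modes cannot cancel this term. Indeed $\hat T=\Gamma\,\mathcal W_{\langle m\rangle}$ for some $\Gamma\succeq0$, and $I-\epsilon\Gamma$ is a contraction for small $\epsilon>0$. For $l\ne m$, passing from $\mathcal W$ to $\mathcal W-\epsilon\hat T$ thus multiplies the $l$-th unfolding on the right by a contraction. Its singular values do not increase, so neither does the $l$-th term of $\Omega$. The subgradient inequality then gives $\langle\mathcal Z_l,\hat T\rangle\ge0$.

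Summing over the modes,

$$\frac{\sqrt q\,\kappa^2}{48N}\le\langle\mathcal E,\hat T-T\rangle+\langle\mathcal E,T\rangle-\langle\mathcal D,\hat T\rangle\le9\sqrt q\,\delta\kappa+2N\kappa^2+\tfrac32\sqrt q\,\delta\kappa.$$

Since $2N\le\sqrt q/(96N)$, it follows that $\delta\ge\kappa/(1008N)$. □
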